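# Positive Correlation, Noise and the Limits of Evolutionary Nash Equilibrium Learning in Potential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martins, Certório and Hankins proved that every rule in a convex cone of hybrid learning rules learns Nash equilibria under every counterclockwise dissipative (CCW) payoff mechanism. We determine how far this cone can be enlarged among locally Lipschitz, memoryless rules for one population. First, we prove that a rule that learns Nash equilibria from every initial state in every Lipschitz potential game is Nash stationary and is never negatively correlated with the payoffs. Consequently, the hybrid cone is dense in the set of all such rules. We then add noise, with any positive weight, to nonzero conic combinations of the Smith, Brown–von Neumann–Nash (BNN) and replicator rules with at least three strategies. Logit noise always produces a stable limit cycle in some potential game. Uniform mutation does so exactly when the BNN weight is positive. In the remaining case, an explicit rank-based storage function gives convergence to the set of rest points under every CCW mechanism.

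## I. Introduction

In a population game, many agents revise their strategies according to a learning rule (rule for short), and a payoff mechanism responds to their aggregate choices [2]. The designer of the mechanism seldom knows the rule. A convergence guarantee is therefore most useful when it covers a large class of rules.

### A. Background On Positive Correlation

Sandholm [3] proved convergence to the Nash equilibria set in potential games from two properties of the rule. *Positive correlation* requires the population to move at an acute angle with the payoff vector. *Nash stationarity* requires it to rest exactly at best responses.

Using Angeli's CCW property [4], Martins, Certório and Hankins [1] extended this guarantee to dynamic payoff mechanisms and applied it to a cone of hybrid rules. Later work treats first-order payoff modifications and the best response rule [5], and supplies Lyapunov functions [6].

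Noisy rules satisfy neither property. Nevertheless, logit choice has a Lyapunov function in potential games [8], [9], and so does the replicator rule with uniform mutation [10].

**The open issue:** These results are sufficient conditions. Positive correlation can fail for natural rules, for instance when revision rates depend on the current strategy [7]. Such a failure shows that the potential is not a Lyapunov function, but it leaves open whether convergence holds for another reason.

### B. Main Objective

We ask which rules could be added to the cone of [1], by any method of proof, without losing convergence. Our counterexamples use only potential games, which are the memoryless CCW mechanisms. They therefore limit every theory that covers all potential games.

### C. Contributions And Limitations

Our contributions are as follows.

- **C1** If a Nash stationary rule is negatively correlated at even one point, it has a periodic orbit in some potential game (Theorem 1). The orbit can be made exponentially stable if the rule is strongly monotone near some point.
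- **C2** Learning in all potential games forces Nash stationarity and nonnegative correlation (Theorem 2). Every such rule becomes hybrid when an arbitrarily small multiple of Smith's rule is added (Corollary 1).
- **C3** For noisy rules that are monotone in the payoffs, Theorem 3 gives an exact test for convergence under all CCW mechanisms. Theorem 4 decides convergence for every combination of the Smith, BNN and replicator rules with logit noise or uniform mutation.

The results have the following limitations.

- **L1** The games we construct depend on the rule, and we do not claim that they are affine or have concave potentials.
- **L2** The necessary inequality is weak, and it cannot be made strict (Remark 2). We do not classify the borderline rules that satisfy only the weak inequality.
- **L3** We consider one population and locally Lipschitz rules without internal states.

### D. Outline of the Paper

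§II gives the framework, and §III turns periodic trajectories of a rule into orbits of potential games. §IV proves the necessity results and §V treats noise. Examples and conclusions are in §VI and §VII.

**Notation.** A prime denotes transposition, $\mathbf 1$ is the vector of ones, $e_i$ is the $i$-th coordinate vector, and $[r]_+=\max\{r,0\}$. The simplex in $\mathbb R^n$, $n\ge2$, is $\mathbb X$, and its relative interior is $\mathbb X^\circ$. Its tangent space is $\mathbb H=\{u:\mathbf 1'u=0\}$, with unit sphere $\mathbb S$ and orthogonal projection $\Pi$. Gradients of functions on $\mathbb X$ are taken in $\mathbb H$. The set of nonconstant payoff vectors is $\mathbb P=\mathbb R^n\setminus\mathbb R\mathbf 1$.

## II. Framework and Problem Formulation

### A. Learning Rules And Evolutionary Dynamics

A *rule* is a locally Lipschitz map $\mathcal T:\mathbb X\times\mathbb R^n\to\mathbb R^{n\times n}_{\ge0}$. The population state $x$ responds to the payoff vector $p$ through

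$$\dot x=\mathcal V(x,p),\qquad \mathcal V_i(x,p)=\sum_j\big(x_j\mathcal T_{ji}(x,p)-x_i\mathcal T_{ij}(x,p)\big).\tag{EDM}$$

Thus $\mathcal V\in\mathbb H$, and $\mathcal V_i\ge0$ when $x_i=0$. With the excess payoffs $\hat p_j=p_j-x'p$, the Smith, BNN and replicator rules are

$$\mathcal T^{\rm S}_{ij}=[p_j-p_i]_+,\qquad \mathcal T^{\rm B}_{ij}=[\hat p_j]_+,\qquad \mathcal T^{\rm R}_{ij}=x_j[p_j-p_i]_+ .$$

The *correlation function* is $\wp(x,p)=p'\mathcal V(x,p)$, and the best response set is $\mathfrak B(p)=\arg\max_{x\in\mathbb X}p'x$. Positive correlation and Nash stationarity are the conditions

$$\mathcal V(x,p)\ne0\implies\wp(x,p)>0,\tag{PC}$$

$$\mathcal V(x,p)=0\iff x\in\mathfrak B(p).\tag{NS}$$

A *hybrid rule* [1] is a conic combination of an imitative rule, a pairwise comparison rule, an excess payoff rule and an arbitrary rule satisfying (PC), with positive weight on the second or third. We use only that $\epsilon\mathcal T^{\rm S}+\tilde{\mathcal T}$ is hybrid when $\epsilon>0$ and $\tilde{\mathcal T}$ satisfies (PC).

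### B. Payoff Mechanisms And Learning

A payoff mechanism $\mathfrak F$ maps Lipschitz state trajectories to Lipschitz payoff trajectories. As in [1, Assumption 1], we always assume the following.

1. Its feedback loop with (EDM) has a unique Lipschitz solution from each initial state.
2. There is a Lipschitz *stationary game* $\mathcal F_{\mathfrak F}$ such that $\dot x\to0$ implies $p-\mathcal F_{\mathfrak F}(x)\to0$.
3. Its outputs are uniformly bounded.

The mechanism is *CCW* if $\int_0^T\dot p'x\,dt$ is bounded below, uniformly in $T$ and in the input.

A *game* is a memoryless mechanism $p=\mathcal F(x)$ with $\mathcal F$ Lipschitz. Its Nash equilibria set is $\mathbb{NE}(\mathcal F)=\{x:x\in\mathfrak B(\mathcal F(x))\}$. It is a *potential game* if $\Pi\mathcal F=\nabla f$ for some $f$.

By [1, Theorem 1], a game is CCW if and only if it is a potential game. By [1, Corollary 1], if the rule is hybrid and $\mathfrak F$ is CCW, then $\dot x(t)\to0$ and $x(t)$ converges to the set $\mathbb{NE}(\mathcal F_{\mathfrak F})$ from every initial state.

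**Definition 1.** A rule *learns in potential games* if, for every potential game $\mathcal F$, every solution of $\dot x=\mathcal V(x,\mathcal F(x))$ in $\mathbb X$ converges to the set $\mathbb{NE}(\mathcal F)$. A *cycle* is the orbit of a nonconstant periodic solution in $\mathbb X^\circ$. We call it *stable* if it is locally exponentially stable as a set.

## III. Loops And Potential Games

**Definition 2.** The *work* of a solution of (EDM) over a time interval is $\int p'\dot x\,dt$. A *loop* is a periodic solution $(x,p)$ of (EDM) such that $p$ is Lipschitz, $x$ lies in $\mathbb X^\circ$, $\dot x$ never vanishes, and $x$ traces a simple closed curve once per period.

**Definition 3.** A rule is *strongly monotone* on an open set $O\subset\mathbb X^\circ\times\mathbb R^n$ if there is $\kappa>0$ such that

$$(p-q)'\big(\mathcal V(x,p)-\mathcal V(x,q)\big)\ge\kappa\|p-q\|^2$$

whenever $(x,p),(x,q)\in O$ and $p-q\in\mathbb H$.

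In a potential game, every cycle has zero work over one period. The next lemma is a converse.

**Lemma 1.** *If a loop has zero work over one period, its curve is a cycle in some potential game. If the loop also meets an open set $O$ on which the rule is strongly monotone, the game can be chosen so that the cycle is stable.*

**Proof.** Let $\Gamma$ be the curve and $T$ the period. The map $x:\mathbb R/T\mathbb Z\to\Gamma$ is a $C^{1,1}$ embedding, so its inverse is Lipschitz. Zero work allows us to define on $\Gamma$

$$f(x(t))=\int_0^tp'\dot x\,d\tau,\qquad g(x(t))=\Pi p(t).$$

The map $g$ is Lipschitz. For $y=x(t)$ and $z=x(s)$ with $|t-s|\le T/2$,

$$|f(y)-f(z)-g(z)'(y-z)|=\Big|\int_s^t\big(p(\tau)-p(s)\big)'\dot x(\tau)\,d\tau\Big|\le C\|y-z\|^2 .$$

Under these two conditions, Whitney's theorem [16, Ch. VI, Theorem 4] extends $f$ to a function whose gradient is Lipschitz and equals $g$ on $\Gamma$. Extend $x(t)\mapsto\mathbf 1'p(t)/n$ to a Lipschitz function $g_0$ on $\mathbb X$. Then $\mathcal F=\nabla f+g_0\mathbf 1$ is a potential game with $\mathcal F(x(t))=p(t)$. This proves the first claim.

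A compact $C^{1,1}$ submanifold has positive reach [17, 4.8 and 4.18]. Hence, near $\Gamma$, the nearest point projection $\pi$ is Lipschitz, and $D=\frac12\operatorname{dist}(\cdot,\Gamma)^2$ has gradient $\nu(y)=y-\pi(y)$, which is normal to $\Gamma$ at $\pi(y)$.

Suppose $(x(t_0),p(t_0))\in O$. Take a smooth $\chi\ge0$ with $\chi(x(t_0))>0$, supported in a small closed ball on which $\pi$ is Lipschitz and $(y,\mathcal F(y))\in O$. For $K>0$, the potential game

$$\mathcal F_K=\mathcal F-K\nabla(\chi D)=\mathcal F-K\chi\nu-KD\nabla\chi$$

agrees with $\mathcal F$ on $\Gamma$.

Let $L$ be a Lipschitz constant of $y\mapsto\mathcal V(y,\mathcal F(y))$. This field is tangent to $\Gamma$, so $\nu'\mathcal V(y,\mathcal F(y))\le L\|\nu\|^2$. Applying strong monotonicity to the term $-K\chi\nu$ gives, for solutions $y$ under $\mathcal F_K$ close enough to $\Gamma$,

$$\dot D\le\big(L-\kappa K\chi(y)+C_K\|\nu\|\big)\,2D .$$

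Fix $K$ with $\kappa K\int_0^T\chi(x(t))\,dt>(L+1)T$. As $y(0)$ approaches $\Gamma$, the solution approaches a time shift of $x$ uniformly on $[0,T]$. Hence $D(y(T))\le e^{-T}D(y(0))$ for all $y(0)$ near $\Gamma$, and $D$ grows by at most a fixed factor in between. $\square$

**Remark 1 [Robustness].** A stable cycle has a small compact neighborhood that the time-$T$ map sends into its own interior, along paths on which $\mathcal V\neq0$. Both properties persist under uniformly small changes of the game. We may approximate the potential in $C^1$, and $g_0$ uniformly, by polynomials. Each stable cycle below thus yields a *polynomial* potential game in which an open set of initial states stays away from all rest points.

## IV. Necessity Of Nonnegative Correlation

We must build a loop with zero work from one negatively correlated point. The map $p\mapsto\mathcal V(x,p)$ need not have a continuous inverse, so we cannot prescribe a curve and solve for its payoffs. Instead, we steer with piecewise constant payoffs and then remove the jumps without creating self-intersections.

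In §IV-A and §IV-B we assume $n\ge3$ and (NS). The direction $U=\mathcal V/\|\mathcal V\|$ is then a locally Lipschitz map from $\mathbb X^\circ\times\mathbb P$ to $\mathbb S$.

### A. Steering With Small Payoffs

The first part of the next lemma is an index computation of the kind used in [18].

**Lemma 2.** *For every $x\in\mathbb X^\circ$ and $\epsilon>0$, the map $s\mapsto U(x,\epsilon s)$ from $\mathbb S$ to $\mathbb S$ has degree one, and so is onto. Moreover, $\wp>0$ at some point of $\mathbb X^\circ\times\mathbb P$.*

**Proof.** If $y\in\mathfrak B(x-y)$, then $\|x-y\|^2\le0$. By (NS), the field $y\mapsto\mathcal V(y,x-y)$ on $\mathbb X$ therefore vanishes only at $x$. Its linear homotopy to $y\mapsto x-y$ has no zero on the boundary, because $y_i=0$ implies $\mathcal V_i\ge0$ and $x_i-y_i>0$. The two fields thus have the same degree on a small sphere about $x$. Equivalently, $s\mapsto U(x-\delta s,\delta s)$ has degree one for small $\delta$. Deforming its arguments to $(x,\epsilon s)$ within $\mathbb X^\circ\times\mathbb P$ proves the first claim.

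Let $u=\Pi e_1/\|\Pi e_1\|$. Choose $x^k\to e_1$ in $\mathbb X^\circ$ and $s^k\in\mathbb S$ with $U(x^k,s^k)=u$, and pass to a subsequence with $s^k\to s$. Then $\mathcal V(e_1,s)$ is a nonnegative multiple of $u$. Its first entry is nonpositive, so it vanishes. By (NS), $s_1=\max_is_i>0$. Hence $s'u>0$, and $\wp(x^k,s^k)>0$ for large $k$. $\square$

### B. Refining A Payoff Jump

**Definition 4.** A set of payoff vectors is *aligned* at $x$ if some $\ell\in\mathbb H$ satisfies $\ell'\mathcal V(x,q)>0$ for every $q$ in the set. A *refinement* of a pair $(p,q)$ at $x$ is a finite succession of insertions into the list $(p,q)$ such that:

- each inserted vector, together with its two neighbors at the time of insertion, is aligned;
- each line segment between consecutive vectors of the final list is aligned.

A refinement at $x$ is also valid at all nearby states. If $\{p,r,q\}$ is aligned and both $(p,r)$ and $(r,q)$ have refinements, then so does $(p,q)$.

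**Lemma 3.** *Every pair aligned at $x\in\mathbb X^\circ$ has a refinement at $x$.*

**Proof.** Write $U$ for $U(x,\cdot)$. In a sufficiently fine subdivision of any path in $\mathbb P$, the segments between consecutive points are aligned.

*Case $n=3$.* We merge angles as in the construction of simple polygons with prescribed turns [19]. Since $U(p)\neq-U(q)$, the total rotation of $U$ along a path in $\mathbb P$ from $p$ to $q$ is not an odd multiple of $\pi$. By Lemma 2, adding turns around $\mathbb S$ changes this rotation by any multiple of $2\pi$. We can thus make it lie in $(-\pi,\pi)$.

Subdivide the path finely, with angle increments $\phi_i\in(-\pi,\pi)$. If $\phi_i\phi_{i+1}\le0$ for some $i$, delete the point between these two increments. The three directions involved span an angle $\max\{|\phi_i|,|\phi_{i+1}|\}<\pi$. Otherwise all increments have the same sign, and we delete any interior point. The three directions then span at most $|\sum_i\phi_i|<\pi$. In both cases the triple is aligned and the merged increment lies in $(-\pi,\pi)$. Repeat until only $(p,q)$ remains, and reverse the deletions.

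*Case $n\ge4$.* Let $\ell$ align $\{p,q\}$. Let $J\subset\mathbb P$ be the union of the segments from $p$ to $\Pi p/\|\Pi p\|$ and from $q$ to $\Pi q/\|\Pi q\|$. Since $\dim\mathbb S\ge2$, the set $U(J)$ has measure zero in $\mathbb S$. By the area formula, almost every point has finitely many preimages under the Lipschitz map $U:\mathbb S\to\mathbb S$.

We can therefore choose $u\in\mathbb S$ with $\ell'u>0$ such that $-u\notin U(J)$ and $-u$ has finitely many preimages in $\mathbb S$. By Lemma 2, there is $r\in\mathbb S$ with $U(r)=u$.

Removing finitely many points leaves $\mathbb S$ path connected. Hence some path in $\mathbb P$ joins $r$ to $q$ with $U\ne-u$ along it, and $1+u'U$ has a positive minimum on that path. For a fine subdivision $r=r_0,\dots,r_m=q$, the vector $u+U(r_i)$ aligns $\{r,r_i,r_{i+1}\}$. By induction, every $(r,r_i)$ has a refinement, and in particular $(r,q)$ does. The same argument applies to $(p,r)$. Finally, $\ell$ aligns $\{p,r,q\}$. $\square$

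### C. Main Results

> **Theorem 1.** Suppose that $\mathcal T$ satisfies (NS) and that $\wp(x,p)<0$ at some point. Then some potential game has a cycle, and this cycle contains no Nash equilibrium. If $\mathcal T$ is also strongly monotone on some nonempty open set $O$, the cycle can be made stable.

**Proof of Theorem 1.** For $n=2$ there is no such rule. Indeed, $\mathcal V_1$ has no zero on the connected set $\{x_1<1,\ p_1>p_2\}$ and is nonnegative when $x_1=0$, so it is positive on that set. The same holds with the indices exchanged, which gives $\wp\ge0$.

Let $n\ge3$. If monotonicity is not assumed, put $O=\mathbb X^\circ\times\mathbb P$. By Lemma 1 and (NS), it suffices to build a loop with zero work that meets $O$. Using continuity and Lemma 2, choose three points of $\mathbb X^\circ\times\mathbb P$, with distinct states, such that

$$\wp(x^-,p^-)<0,\qquad\wp(x^+,p^+)>0,\qquad(x^o,p^o)\in O .$$

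*Step 1: A reference path.* Take a smooth, oriented, simple closed curve in $\mathbb X^\circ$ through the three states, with unit tangent at each equal to the corresponding value of $U$. Identify an open tubular neighborhood $N\subset\mathbb X^\circ$ with the product of $\mathbb R/\mathbb Z$ and a ball. Let $\theta$ be the first coordinate, increasing along the curve. Call $p$ *forward* at $x\in N$ if $\nabla\theta(x)'\mathcal V(x,p)>0$. The forward vectors at a given state are aligned.

Choose a basis $u_1,\dots,u_{n-1}\in\mathbb S$ of $\mathbb H$ with $\nabla\theta(x^-)'u_i>0$. By Lemma 2, choose $q_i\in\epsilon\mathbb S$ with $U(x^-,q_i)=u_i$, and put $q_n=p^-$. Let $A:\mathbb R^n\to\mathbb H\times\mathbb R$ have columns $\big(\mathcal V(x^-,q_i),\wp(x^-,q_i)\big)$.

After division by $\|\mathcal V(x^-,q_i)\|$, the first $n-1$ columns tend to $(u_i,0)$ as $\epsilon\to0$. The last column has a negative last entry. We can thus fix $\epsilon$ so that $A$ is invertible and $\sum_i\wp(x^-,q_i)<0$. Using Lemma 3, fix refinements of the pairs $(q_i,q_{i+1})$ at $x^-$. Let $N_0\subset N$ be an open neighborhood of $x^-$ on which they are valid and all $q_i$ are forward.

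For $h>0$ and $\xi\in\Xi=[h/2,3h/2]^n$, the *tuning signal* holds $q_1,\dots,q_n$ in turn for times $\xi_1,\dots,\xi_n$. Let $\Phi(\xi)$ be its final state and work when it starts from $x^-$. Uniformly on $\Xi$,

$$\Phi(\xi)-\Phi(h\mathbf 1)=A(\xi-h\mathbf 1)+O(h^2).\tag{1}$$

Consider three arcs.

- The first starts at $x^-$ and follows the tuning signal with $\xi=h\mathbf 1$ to a state $x^*$. It then continues with $p^-$ for time $h$.
- The second starts at $x^o$ and holds $p^o$ for time $h^2$.
- The third starts at $x^+$ and holds $p^+$ until the total work of the three arcs is zero.

The first two arcs have negative total work of order $h$, so the third lasts a time of order $h$. Fix $h$ small enough that:

- the arcs are forward and have disjoint ranges of $\theta$;
- every tuning path from $x^-$ stays in $N_0$ and advances $\theta$ by less than $1/4$;
- the image under $A^{-1}$ of the remainder in (1) has maximum norm below $h/4$.

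Join the arcs in their cyclic order by three *connectors*, which are straight segments in the coordinates of $N$ with $\theta$ increasing. The resulting closed path advances $\theta$ by exactly one.

*Step 2: Following the path.* Extend the unit tangent of each connector to a smooth unit field $Y$ near it, with $\nabla\theta'Y>0$. Fix $\delta>0$ and divide the length of the connector into equal steps of size $\eta$. At the current state $y$, use Lemma 2 to choose $q\in\delta\mathbb S$ with $U(y,q)=Y(y)$. Hold $q$ until the state has traveled a length $\eta$, and repeat.

Near the connector, $\|\mathcal V(\cdot,q)\|$ is bounded away from zero and $U(\cdot,q)$ is Lipschitz, uniformly in $q\in\delta\mathbb S$. Parametrized by length, the path therefore has velocity within $C_\delta\eta$ of $Y$. The absolute value of its work is at most $\delta$ times the length of the connector.

Start at $x^*$ and go around the reference path as far as $x^-$. Use this procedure on the connectors, and use the original payoffs and durations on the arcs. Let $\delta\to0$ and $\eta\to0$ with $C_\delta\eta\to0$. By Grönwall's inequality, the resulting paths converge to the reference path and are eventually forward. Their work converges to minus the work component of $\Phi(h\mathbf 1)$.

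Now append the tuning signal, and define

$$E(\xi)=\big(\text{final state}-x^*,\ \text{total work}\big).$$

In the limit above, $E\to\Phi-\Phi(h\mathbf 1)$ uniformly on $\Xi$. For a sufficiently accurate choice of $\delta$ and $\eta$, we obtain a family of signals indexed by $\xi$, each beginning and ending with $p^-$, with four properties.

1. For every $\xi$, the state stays in $\mathbb X^\circ$, $\mathcal V$ never vanishes, and $(x,p)$ meets $O$.
2. The map $E$ is continuous, and $\|A^{-1}E(\xi)-(\xi-h\mathbf 1)\|_\infty<h/2$ on $\Xi$.
3. Whenever $E(\xi)=0$, the closed path is simple.
4. Each payoff jump has a fixed refinement that is valid, for every $\xi$, at the state where the jump occurs.

Property 3 holds because $\theta$ is strictly increasing and its total increase is an integer within $1/2$ of one. For property 4, the jumps inside the tuning signal occur in $N_0$. All other jumps occur between forward vectors at states independent of $\xi$, so Lemma 3 applies.

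*Step 3: Removing the jumps.* Take a jump from $p$ to $q$, and insert a new time interval of length $\tau$ there.

- If the refinement begins by inserting $r$, hold $r$ on this interval. The two new jumps inherit the remaining insertions.
- If the refinement has no insertion, interpolate linearly from $p$ to $q$ on this interval.

As $\tau\to0$, the state paths and $E$ converge to the previous ones, uniformly in $\xi$. The inserted payoffs are aligned. Thus properties 1, 2 and 4 persist for small $\tau$.

Suppose property 3 failed for a sequence $\tau_k\to0$, with zeros $\xi^k$. Pass to a subsequence with $\xi^k\to\xi$. Then $\xi$ is a zero of the previous $E$, so the limiting closed path is simple. Consequently, two distinct times at which the $k$-th path meets itself converge, along a subsequence, to the same time $t$ modulo the period.

Near time $t$, the payoffs are close to a compact set aligned at $x(t)$. This set is a single vector, the pair at a jump, or the triple or segment at the modified jump. Hence some $\ell'x$ is strictly increasing along the $k$-th path on a fixed time window about $t$, for all large $k$. This contradicts the self-intersection, so property 3 also persists.

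After finitely many such operations, the signals are continuous and piecewise affine. By property 2, the map $\xi\mapsto\xi-A^{-1}E(\xi)$ sends $\Xi$ into itself. Brouwer's theorem gives a zero of $E$. The periodic extension of the corresponding solution is the required loop. $\square$

The next theorem assumes nothing about the rule beyond local Lipschitz continuity.

> **Theorem 2.** If a rule learns in potential games, then it satisfies (NS), and $\wp(x,p)\ge0$ for all $x\in\mathbb X$ and $p\in\mathbb R^n$.

**Proof of Theorem 2.** If $\mathcal V(x,p)=0$, then $x$ is a rest point in the constant game $\mathcal F\equiv p$. Learning forces $x\in\mathfrak B(p)$.

Conversely, let $x\in\mathfrak B(p)$. The game $\mathcal F(y)=p+x-y$ has a strictly concave potential, and $x$ is its only Nash equilibrium. Solutions converge to $x$, so $x$ is a rest point and $\mathcal V(x,p)=0$. This proves (NS), and Theorem 1 then gives $\wp\ge0$. $\square$

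We can now identify the rules that may be mixed into the hybrid cone with arbitrary weights.

> **Corollary 1.** For any rule $\mathcal T$, the following are equivalent.
>
> (i) $\wp\ge0$ everywhere.
>
> (ii) $\mathcal T+\epsilon\mathcal T^{\rm S}$ is hybrid for every $\epsilon>0$.
>
> (iii) $\mathcal T+\epsilon\mathcal T^{\rm S}$ learns in potential games for every $\epsilon>0$.
>
> In particular, every rule that learns in potential games is a locally uniform limit of hybrid rules.

**Proof.** Assume (i) and let $x\in\mathfrak B(p)$. If $p_i<\max_jp_j$, then $x_i=0$ and so $\mathcal V_i(x,\cdot)\ge0$. Hence $p'\mathcal V(x,q)\le0$ for every $q$. For $u\in\mathbb H$ and $t>0$, it follows that

$$0\le\wp(x,p+tu)\le t\,u'\mathcal V(x,p+tu).$$

Dividing by $t$ and letting $t\to0$ gives $\mathcal V(x,p)=0$. Smith's correlation function $\sum_{i,j}x_i[p_j-p_i]_+^2$ is positive when $x\notin\mathfrak B(p)$. Therefore $\mathcal T+\frac\epsilon2\mathcal T^{\rm S}$ satisfies (PC), which gives (ii).

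By [1], (ii) implies (iii). Applying Theorem 2 to $\mathcal T+\epsilon\mathcal T^{\rm S}$ and letting $\epsilon\to0$ shows that (iii) implies (i). The last claim follows from Theorem 2 and (ii). $\square$

**Remark 2 [The strict inequality is not necessary].** Let $n\ge3$ and $(x^0,p^0)\in\mathbb X^\circ\times\mathbb P$. Near $p^0$, choose a smooth nonzero $w(p)\in\mathbb H$ orthogonal to $p$. Let $\chi(x,p)\in[0,1]$ be smooth, have small support, and equal one only at $(x^0,p^0)$. For large $C$,

$$\mathcal T_{ij}=(1-\chi)\mathcal T^{\rm S}_{ij}+\chi\,(w_j+Cx_j)$$

is a rule with $\mathcal V=(1-\chi)\mathcal V^{\rm S}+\chi w$. It has $\wp\ge0$ and violates (PC) only at $(x^0,p^0)$. In a potential game, LaSalle's principle places every limit set in an invariant subset of $\mathbb{NE}(\mathcal F)\cup\{x^0\}$. If $x^0$ is not a Nash equilibrium, the solution through it leaves this union at once. Thus the rule learns in potential games.

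## V. Noisy Rules

By Theorem 2, a rule without (NS) cannot learn exact Nash equilibria in all potential games. For noisy rules, we ask instead whether every solution satisfies

$$\dot x(t)\to0\quad\text{and}\quad\operatorname{dist}\Big(x(t),\{y:\mathcal V(y,\mathcal F_{\mathfrak F}(y))=0\}\Big)\to0.\tag{2}$$

Throughout this section, we assume that $\mathcal V(x,p)=\mathcal V(x,\Pi p)$.

### A. The Rest Payoff Test

**Lemma 4.** *Suppose that $\mathcal V(x^0,p^0)=0$, with $p^0\in\mathbb H$, and that the rule is strongly monotone near $(x^0,p^0)$. Near this point, the zeros of $\mathcal V$ in $\mathbb X^\circ\times\mathbb H$ form the graph of a Lipschitz map $p=\mathcal R(x)$. Either $\mathcal R$ is a gradient near $x^0$, or some potential game has a stable cycle.*

**Proof.** Fix a small sphere about $p^0$ in $\mathbb H$. For $x$ in a small ball about $x^0$ and $u\in\mathbb H$ with $\|u\|\le\gamma_0$, where $\gamma_0>0$ is small, the field $p\mapsto\mathcal V(x,p)-u$ points outward on this sphere. It therefore has a zero $Q(x,u)$ inside. Strong monotonicity makes $Q$ unique and Lipschitz. Put $\mathcal R=Q(\cdot,0)$. With $L$ a local Lipschitz constant of $\mathcal V$,

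$$u'\big(Q(x,u)-\mathcal R(x)\big)\ge\kappa\|Q(x,u)-\mathcal R(x)\|^2\ge\kappa L^{-2}\|u\|^2.\tag{3}$$

A Lipschitz field on a ball whose derivative is symmetric almost everywhere is a gradient, by mollification. So if $\mathcal R$ is not a gradient, it has a nonsymmetric derivative at some point. Suitably oriented circles of radius $r$ about that point then satisfy $\oint\mathcal R'dx=-Cr^2+o(r^2)$, with $C>0$.

Let $\mathbf t$ be the unit tangent of such a circle, and put $I(\gamma)=\oint Q(x,\gamma\mathbf t)'dx$. For small $r$ we have $I(0)<0$, while (3) gives

$$I(\gamma_0)\ge I(0)+2\pi r\kappa L^{-2}\gamma_0>0.$$

Hence $I(\gamma)=0$ for some $\gamma>0$. Traversing the circle at speed $\gamma$ with payoff $Q(x,\gamma\mathbf t)$ gives a loop with zero work, and Lemma 1 applies. $\square$

**Definition 5.** A rule is *noisy monotone* if $\mathcal T_{ij}>0$ everywhere for $i\ne j$, it is strongly monotone near every point of $\mathbb X^\circ\times\mathbb R^n$, and $\mathcal V(x,\cdot)$ has a zero for each $x\in\mathbb X^\circ$.

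For such a rule, local strong monotonicity along segments makes $\mathcal V(x,\cdot)$ strictly monotone on $\mathbb H$. Its zero in $\mathbb H$ is therefore unique. We call it the *rest payoff* $\mathcal R(x)$. By Lemma 4, it is locally Lipschitz.

> **Theorem 3.** Let $\mathcal T$ be noisy monotone. If $\mathcal R$ is a gradient on $\mathbb X^\circ$, then (2) holds under every CCW mechanism, from every initial state. Otherwise, some potential game has a stable cycle.

**Proof of Theorem 3.** On the convex set $\mathbb X^\circ$, a field that is locally a gradient is a gradient. The second claim thus follows from Lemma 4.

For the first, we combine the virtual payoffs of [8] with the argument of [1]. Let $\mathcal R=\nabla v$. The payoffs are bounded, so the rates $\mathcal T_{ij}$, $i\neq j$, lie between positive constants $m$ and $M$. Then $\dot x_i\ge m(1-x_i)-nMx_i$, and $x(t)$ stays in a compact subset of $\mathbb X^\circ$ for $t\ge1$.

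The function $\psi=(p-\mathcal R(x))'\mathcal V(x,p)$ is nonnegative and vanishes only when $\Pi p=\mathcal R(x)$. Integration by parts gives

$$\int_1^T\psi\,dt=\big[p'x-v(x)\big]_1^T-\int_1^T\dot p'x\,dt,$$

which is bounded above by the CCW property. Since $\psi$ is Lipschitz in time, Barbălat's lemma gives $\psi\to0$. By compactness, $\dot x=\mathcal V(x,p)\to0$. Hence $p-\mathcal F_{\mathfrak F}(x)\to0$, and every accumulation point of $x$ lies in the set in (2). $\square$

### B. Classical Rules With Logit Noise Or Mutation

For $\beta\ge0$, let

$$\mathcal T^\beta_{ij}=\sigma_j(p)=\frac{e^{\beta p_j}}{\sum_ke^{\beta p_k}} .$$

This is logit choice for $\beta>0$ and uniform mutation for $\beta=0$. Its vector field is $\sigma(p)-x$. Logit choice alone passes the test of Theorem 3, with $v=\beta^{-1}\sum_ix_i\log x_i$. Consider now

$$\mathcal T=a\mathcal T^{\rm S}+b\mathcal T^{\rm B}+c\mathcal T^{\rm R}+\mu\mathcal T^\beta,\qquad a,b,c\ge0,\quad a+b+c>0,\quad\mu>0.\tag{4}$$

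> **Theorem 4.** Let $n\ge3$ and let $\mathcal T$ be given by (4).
>
> (i) If $b=0$ and $\beta=0$, then (2) holds under every CCW mechanism, from every initial state.
>
> (ii) If $b>0$ or $\beta>0$, then some potential game has a stable cycle.

We first record where (4) is strongly monotone. Put $G_j(p)=\frac12\sum_i[p_i-p_j]_+^2$. The fields $\mathcal V^{\rm S}$, $\mathcal V^{\rm B}$, $\mathcal V^{\rm R}$ and, for $\beta>0$, $\sigma$ are the gradients in $p$ of the convex functions

$$\sum_jx_jG_j,\qquad\tfrac12\sum_j[\hat p_j]_+^2,\qquad\tfrac12\sum_jx_j\hat p_j^2,\qquad\beta^{-1}\log\sum_je^{\beta p_j}.$$

For $x\in\mathbb X^\circ$, all but the second are locally strongly convex on $\mathbb H$, locally uniformly in $x$. The second has this property where $n-1$ excess payoffs are positive. Hence (4) is strongly monotone near every point if $a+c+\beta>0$. In all cases, it is strongly monotone near points with $n-1$ positive excess payoffs.

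**Proof of Theorem 4(i).** Sort the entries of $x\in\mathbb X^\circ$ as $x_{(1)}\ge\dots\ge x_{(n)}$, and set

$$\lambda_k=ak+c,\qquad Y_k=\sum_{j>k}x_{(j)},\qquad w_k=\lambda_kx_{(k)}+aY_k,\qquad W=\frac{\mu\lambda_n}{n}.$$

We claim that the rest payoff is the gradient of the storage function

$$v(x)=-W\sum_{k=1}^n\frac{\log w_k}{\lambda_{k-1}\lambda_k}.\tag{5}$$

When $c=0$, we have $w_1=a$, and the first summand is replaced by $x_{(1)}/a^2$.

By symmetry, assume $x_1\ge\dots\ge x_n$. Let $p_k$ be the partial derivative of the expression (5) with respect to $x_k$. Since $w_{k+1}=\lambda_kx_{k+1}+aY_k$, differentiation gives

$$g_k:=p_k-p_{k+1}=\frac W{\lambda_k}\Big(\frac1{w_{k+1}}-\frac1{w_k}\Big)=\frac{W(x_k-x_{k+1})}{w_kw_{k+1}}\ge0 .$$

The payoffs are thus ordered, and $\mathcal V_k(x,p)=A_k-x_kB_k$, where

$$A_k=\frac\mu n+a\sum_{j>k}x_j(p_k-p_j),\qquad B_k=\mu+a\sum_{i<k}(p_i-p_k)-c\hat p_k .$$

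We have $A_n=\mu/n=Wx_n/w_n$, and

$$A_k-A_{k+1}=aY_kg_k=\frac{Wx_k}{w_k}-\frac{Wx_{k+1}}{w_{k+1}},\qquad B_{k+1}-B_k=\lambda_kg_k=\frac W{w_{k+1}}-\frac W{w_k}.$$

Therefore $A_k=Wx_k/w_k$ and $B_k=W/w_k+C$, with $C$ independent of $k$. This gives $\mathcal V=-Cx$, and $\mathbf 1'\mathcal V=0$ forces $C=0$.

The rule is thus noisy monotone, and $\mathcal R=\nabla v$ wherever the entries of $x$ are distinct. Since $v$ is locally Lipschitz and $\mathcal R$ is continuous, $\mathcal R=\nabla v$ on all of $\mathbb X^\circ$. Theorem 3 applies. $\square$

**Proof of Theorem 4(ii).** Suppose that no potential game has a stable cycle. Consider any locally Lipschitz family $(x,p)$ of zeros of $\mathcal V$, indexed by a convex open planar set, near each of which the rule is strongly monotone. By Lemma 4, locally $\Pi p=\nabla v(x)$ for some $v$, and so $x'dp=d(p'x-v(x))$. Hence

$$x'dp\ \text{ is exact on every such family.}\tag{6}$$

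We contradict (6) in three cases. Put $k=n-2$.

*Case 1: $b>0$.* We expand near the barycenter $\bar x=\mathbf 1/n$. Let $\mathcal V^0=a\mathcal V^{\rm S}+b\mathcal V^{\rm B}+c\mathcal V^{\rm R}$. Its size and its Lipschitz constant in $x$ are $O(\|p\|)$. For small $p$, the contraction principle gives a Lipschitz family of zeros near $\bar x$, determined by

$$\mu x=\mu\sigma(p)+\mathcal V^0(x,p).\tag{7}$$

Restrict $p$ to the planar cone

$$p=(p_1,p_2,\dots,p_2,-s),\qquad p_1>p_2>0,\qquad s=p_1+kp_2 .$$

Let $\Omega$ be an open disk whose closure lies in this cone, and take $p\in\epsilon\Omega$. For small $\epsilon$, exactly $n-1$ excess payoffs are positive, so (6) applies. Write $p^+$ for the entrywise positive part of $p$. From (7),

$$x=\bar x+\frac z\mu+O(\epsilon^2),\qquad z=mp+b\Big(p^+-\frac sn\mathbf 1\Big),\qquad m=a+\frac{c+\mu\beta}n .$$

The forms $\sigma(p)'dp$ and $\mathcal V^0(\bar x,p)'dp$ are exact. Substituting the expansion into (7) gives, for each smooth closed curve $\Lambda\subset\Omega$,

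$$\oint_{\epsilon\Lambda}x'dp=\frac{\epsilon^3}{\mu^2}\oint_\Lambda\omega+O(\epsilon^4),\qquad\omega=\big(D_x\mathcal V^0(\bar x,p)z\big)'dp .$$

It suffices to show that $d\omega\neq0$. We have $\omega=a\omega_{\rm S}+b\omega_{\rm B}+c\omega_{\rm R}$, where

$$\omega_{\rm S}=\sum_jz_j\,dG_j,\qquad\omega_{\rm B}=-(z'p)\,ds-s\,z'dp,\qquad\omega_{\rm R}=\sum_jz_jp_j\,dp_j .$$

Let $N=\frac12\|p\|^2$, $N_+=\frac12\|p^+\|^2$ and $\Theta=k(p_2-p_1)\,dp_1\wedge dp_2$. Direct computation gives

$$ds\wedge dN=ds\wedge dN_+=\sum_{j<n}dp_j\wedge dG_j=\Theta,\qquad\sum_jG_j=nN .$$

Because $\sum_idp_i=0$, we also have

$$\sum_jdp_j\wedge dG_j=\sum_{l<n}(p_l-p_{l+1})\Big(\sum_{j>l}dp_j\Big)\wedge\Big(\sum_{i\le l}dp_i\Big)=0 .$$

Finally, $z'p=2(mN+bN_+)$ and $z'dp=d(mN+bN_+)$. These identities yield

$$d\omega_{\rm S}=b\Theta-b\Theta=0,\qquad d\omega_{\rm B}=(m+b)\Theta,\qquad d\omega_{\rm R}=-\frac bn\Theta .$$

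Thus $d\omega=b\,(a+b+\mu\beta/n)\,\Theta\ne0$, which contradicts (6) for small $\epsilon$.

*Case 2: $b=0$, $\beta>0$, $a>0$.* We expand near a vertex. Take

$$p=(0,-s,-t,\dots,-t),\qquad x=(1-y-kz,\,y,\,z,\dots,z),\qquad0<s<t .$$

With $m=sy+ktz$ and $\Delta(s)=\mu+(a+c)s$, the equation $\mathcal V=0$ reads

$$z=\frac{\mu\sigma_3(p)}{\Delta(t)+a(t-s)-cm},\qquad y=\frac{\mu\sigma_2(p)+ak(t-s)z}{\Delta(s)-cm}.$$

Let $(s,t)=(\rho+\tilde s,\rho+\tilde t)$, with $0<\tilde s<\tilde t<1$ and $\rho$ large. The resulting equation for $m$ is a contraction on $[0,1]$. Its solution is smooth in $(s,t)$ and is $O(e^{-\beta\rho})$, and it gives $x\in\mathbb X^\circ$.

Replacing $m$, $\sigma_2$ and $\sigma_3$ by $0$, $e^{-\beta s}$ and $e^{-\beta t}$ changes $y$ and $z$ by $O(e^{-2\beta\rho})$. Hence

$$-x'dp=y\,ds+kz\,dt=\frac{\mu e^{-\beta s}}{\Delta(s)}ds+\frac{k\mu e^{-\beta t}}{\Delta(t)}dt+ak(t-s)z\Big(\frac{ds}{\Delta(s)}-\frac{dt}{\Delta(t)}\Big)+O(e^{-2\beta\rho}).$$

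The first two terms on the right are exact. Multiply the rest by $\Delta(\rho)^2e^{\beta\rho}/(ak\mu)$. As $\rho\to\infty$, the result converges uniformly to

$$(\tilde t-\tilde s)e^{-\beta\tilde t}\,(d\tilde s-d\tilde t),$$

whose exterior derivative is $\beta(\tilde t-\tilde s)e^{-\beta\tilde t}\,d\tilde s\wedge d\tilde t\ne0$. A uniform limit of exact forms is exact, so this contradicts (6).

*Case 3: $a=b=0$, $\beta>0$.* Here $c>0$. Put $\lambda=\beta\mu/c$. For $w\in(0,\infty)^n$, define

$$g_i=\frac{e^{-\lambda w_i}}{w_i},\qquad Z=\sum_ig_i,\qquad\Psi=\sum_i(1-w_i)g_i .$$

On the set $\Psi=0$, let $x=g/Z$ and $p=-(\mu/c)w$. Then $x'w=1$, $c\hat p_i=\mu(1-w_i)$ and $\sigma_i(p)=x_iw_i$, so $\mathcal V(x,p)=0$. Moreover, $x'dp=-(\mu/c)Z^{-1}\zeta$, where $\zeta=\sum_ig_i\,dw_i$ is closed.

Choose $w_2,\dots,w_n>1$ with $w_2\ne w_3$. The intermediate value theorem gives $w_1\in(0,1)$ with $\Psi=0$. We have

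$$dZ=-\lambda\zeta-\sum_iw_i^{-1}g_i\,dw_i,\qquad d\Psi=dZ+\lambda\sum_iw_ig_i\,dw_i .$$

The vectors $(1)_i$, $(w_i^{-1})_i$ and $(w_i)_i$ are linearly independent, since $w_1,w_2,w_3$ are distinct. Hence $\zeta$, $dZ$ and $d\Psi$ are independent at this point. The set $\Psi=0$ therefore contains a smooth two-dimensional patch on which $d(Z^{-1}\zeta)=-Z^{-2}dZ\wedge\zeta\ne0$. This contradicts (6). $\square$

### C. Comparing With Other Converse Results

The converse passivity and negative imaginary theorems of [13], [14] test a system against a class of dynamic partners. The necessity result for $\delta$-passivity in [12] uses smoothed payoffs. The work [15] derives passivity from local stability in contractive games, for a family of higher-order replicator rules. Theorem 2 uses only memoryless potential games and covers arbitrary nonlinear rules. It also detects violations that occur away from every rest point, which linearization at equilibria cannot see.

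The closest precedents for §V come from population genetics. Akin [11] and Hofbauer [10] obtained cycles by combining replicator selection for a symmetric matrix with a payoff-independent field that is not a gradient in the Shahshahani metric. Lemma 4 carries this idea to rules with nonlinear, nonsmooth dependence on the payoffs, at the price of allowing nonquadratic potentials.

For $a=0$, formula (5) reduces, up to a constant, to the logarithmic term $-\frac{\mu}{nc}\sum_i\log x_i$ used in [10]. We are not aware of an earlier version for $a>0$.

## VI. Examples

**Example 1 [Unequal revision rates].** Kara and Martins [7] observed that strategy-dependent revision rates can invalidate the standard convergence conditions for excess payoff rules. Take $n=3$ and $\mathcal T_{ij}=r_i[\hat p_j]_+$, with $r=(25,1,1)$.

This rule satisfies (NS). It vanishes when $x\in\mathfrak B(p)$. Otherwise, some strategy in use has $\hat p_i\le0$, and then $\mathcal V_i<0$. At $x=(\frac14,\frac14,\frac12)$ and $p=(4,2,-3)$,

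$$\mathcal V=(-9.5,\ 12.5,\ -3),\qquad\wp=-4 .$$

Where $\hat p_1,\hat p_2>0>\hat p_3$, the field is linear in $p$. As $x\to e_3$, its quadratic form tends to $(p_1-p_3)^2+(p_2-p_3)^2$, so the rule is strongly monotone on an open set. By Theorem 1, it has a stable cycle in a three-strategy potential game.

**Example 2 [Two kinds of noise].** The rule $\mathcal T^{\rm R}+0.01\,\mathcal T^{\rm S}$ is one of those simulated in [1]. By Theorem 4(i), it satisfies (2) under every CCW mechanism after uniform mutation is added at any positive rate. Now let the mutations favor higher payoffs through logit weights, with any $\beta>0$. By Theorem 4(ii), some potential game has a stable cycle. By Remark 1, convergence then fails on an open set of initial states in a polynomial potential game.

## VII. Conclusions

Among locally Lipschitz memoryless rules, the hybrid cone of [1] is optimal up to closure. Every rule that learns Nash equilibria in all potential games is a limit of hybrid rules, and those learn under all CCW mechanisms.

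The freedom to mix rules does not extend to noise in general. With at least three strategies, logit choice cannot be mixed with the Smith, BNN or replicator rules, in any proportion, without creating a stable cycle in some potential game. Uniform mutation can be mixed with the Smith and replicator rules in every proportion, but not with BNN.

## References

[1] N. C. Martins, J. Certório, M. S. Hankins, Counterclockwise dissipativity, potential games and evolutionary Nash equilibrium learning, arXiv:2408.00647 (2024).

[2] W. H. Sandholm, *Population Games and Evolutionary Dynamics*, MIT Press, 2010.

[3] W. H. Sandholm, Potential games with continuous player sets, J. Econ. Theory 97 (2001) 81–108.

[4] D. Angeli, Systems with counterclockwise input–output dynamics, IEEE Trans. Autom. Control 51 (2006) 1130–1143.

[5] M. S. Hankins, J. Certório, T. Jeng, N. C. Martins, Nash equilibrium learning in large populations with first-order payoff modifications, arXiv:2504.16222 (2025).

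[6] T. Jeng, N. C. Martins, Learning in large populations with anticipatory payoffs: Bregman meets Willems and Lyapunov, arXiv:2610.04086 (2026).

[7] S. Kara, N. C. Martins, Excess payoff evolutionary dynamics with strategy-dependent revision rates: convergence to Nash equilibria for potential games, IEEE Control Syst. Lett. 7 (2023).

[8] J. Hofbauer, W. H. Sandholm, Evolution in games with randomly disturbed payoffs, J. Econ. Theory 132 (2007) 47–69.

[9] M. Benaïm, On gradient like properties of population games, learning models and self reinforced processes, arXiv:1409.4091 (2014).

[10] J. Hofbauer, The selection mutation equation, J. Math. Biol. 23 (1985) 41–53.

[11] E. Akin, *The Geometry of Population Genetics*, Lecture Notes in Biomathematics 31, Springer, 1979.

[12] S. Park, J. S. Shamma, N. C. Martins, Passivity and evolutionary game dynamics, arXiv:1803.07744 (2018).

[13] S. Z. Khong, A. van der Schaft, The converse of the passivity and small-gain theorems for input-output maps, arXiv:1707.00148 (2017).

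[14] S. Z. Khong, D. Zhao, A. Lanzon, Converse negative imaginary theorems, arXiv:2306.02016 (2023).

[15] H. Abdelraouf, V. Gupta, J. S. Shamma, Stabilization limits of payoff-based higher-order replicator dynamics, arXiv:2608.15308 (2026).

[16] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, 1970.

[17] H. Federer, Curvature measures, Trans. Amer. Math. Soc. 93 (1959) 418–491.

[18] S. Demichelis, F. Germano, On the indices of zeros of Nash fields, J. Econ. Theory 94 (2000) 192–217.

[19] J. C. Culberson, G. J. E. Rawlins, Turtlegons: generating simple polygons from sequences of angles, Proc. ACM Symposium on Computational Geometry, 1985.
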